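# A CRITICAL LABEL DENSITY FOR HIGHER ORDER REGULARIZATION ON REGULAR GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how large the predictions of graph regularization can be when the labels are bounded by one. We treat the smoothness matrix $L^p$, for an integer $p\ge2$, on regular weighted graphs with $n$ vertices, each labeled at most once. Suppose that at least a fraction $\rho>0$ of every neighborhood is labeled, where for Tikhonov regularization the labels are discounted according to the regularization parameter. There is a sharp threshold $\rho_p$. It equals $1/2$ for $L^2$, half the golden ratio for $L^3$, and half the $(p-1)$-step Fibonacci constant in general. For large $n$, the worst case over graphs and labels has order $1/(\rho-\rho_p)$ above the threshold, order $\log n/\log\log n$ at it, and size $n^{\Theta(\varepsilon/\log(2/\varepsilon))}$ at distance $\varepsilon$ below it. On suitable Ramanujan graphs the same threshold appears for randomly placed labels with worst-case values.

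## 1. INTRODUCTION

Given labels on some vertices of a graph, regularization predicts the others by penalizing a quadratic form $\mathbf f^TS\mathbf f$. Belkin, Matveeva and Niyogi [3] proposed a Tikhonov algorithm and an interpolation algorithm of this kind. They allowed powers $S=L^p$ of the Laplacian and singled out $L^2$ for its practical performance. Their analysis needs a bound $K$ on the largest prediction. For labels bounded by one they obtain

$$K\le(\gamma\lambda_1)^{-1/2},\tag{1}$$

where $\gamma$ is the regularization parameter and $\lambda_1$ is the smallest nontrivial eigenvalue of $S$. Since the algorithms are linear, the best such $K$ also measures how much a uniformly small error in the labels can be amplified.

The bound (1) diverges as $\gamma\to0$ and says nothing about interpolation. One might expect that a constant could replace it once every vertex has a fixed fraction of labeled neighbors. We show that on regular graphs this is true exactly when the fraction exceeds

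$$\rho_2=\tfrac12,\qquad \rho_3=\tfrac{1+\sqrt5}{4}=0.809\ldots,\qquad \rho_4=0.919\ldots,\qquad\ldots$$

Above the threshold, (1) is at least of order $\sqrt n$ while the truth is bounded. Below it, a power of $1/(\gamma\lambda_1)$ is unavoidable, even on expanders of bounded degree. Our results concern $K$. We make no claim about the generalization bound of [3] itself.

Several lines of work are related. For $p=1$, the harmonic solution of [14] obeys a maximum principle, and such a principle gives uniform error bounds in [7]. Higher powers are studied in [13, 8, 12], mainly on geometric graphs. The closest results concern splines on graphs. Ward, Narcowich and Ward [11] prove exponential decay of the Lagrange functions for $p=2$ under a density assumption. This does not in general bound $K$ when balls grow exponentially. Fuselier and Ward [5] give sup norm estimates for localized bases under a condition on the connections of the unlabeled vertices. For $p=2$ and a single unlabeled vertex, Fuselier, Ward and Zhao [6] bound the Lebesgue constant by $3$ for the random walk Laplacian, and observe that it is unbounded for $L$ on general weighted graphs. We know of no earlier threshold result for this problem.

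Some of our tools are borrowed. Towers of first order problems and forward-only walks on trees appear in the study of polyharmonic functions in [9]. Eliminating a tree from its leaves, and comparing the decay of a Green function with the growth of the tree, are standard in localization theory [1, 2]. We also use a Doob transform and Doeblin's contraction argument.

## 2. HIGHER ORDER REGULARIZATION ON GRAPHS

### 2.1. Algorithms

Let $G=(V,E)$ be connected, with $n$ vertices and symmetric nonnegative weights $W$. We assume that $G$ is regular, meaning that every weighted degree equals $d$. Put $P=W/d$ and $\Delta=I-P$, so that $L=d\Delta$. Fix an integer $p\ge2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line.

A set $T$ of $k$ distinct vertices carries labels $y$. Let $\tilde y$ be $y$ minus its mean, extended by zero outside $T$. The algorithms of [3] are as follows.

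**Algorithm 1: Tikhonov regularization ($\gamma>0$).** Minimize $\frac1k\sum_{x\in T}(f_x-\tilde y_x)^2+\gamma f^TL^pf$ subject to $\sum_x f_x=0$.

**Algorithm 2: Interpolated regularization ($\gamma=0$).** Minimize $f^TL^pf$ subject to $f=\tilde y$ on $T$ and $\sum_x f_x=0$.

Both problems are strictly convex on their feasible sets. From now on, $K$ is the maximum of $\|f\|_\infty$ over all labels with $\|y\|_\infty\le1$. Define

$$\kappa=k\gamma d^p,\qquad \theta=\frac{\mathbf 1_T}{1+\kappa},\qquad \mathcal Lf=\theta f+(1-\theta)\Delta^pf,$$

with pointwise products. By the Lagrange conditions, $f$ is the output of either algorithm if and only if $\sum f_x=0$ and, for some $\mu\in\mathbb R$,

$$\mathcal Lf=\sigma,\qquad \sigma=\theta\tilde y+(1-\theta)\mu.\tag{2}$$

Put $\rho_x=(P\theta)(x)$. We say that the labels have **density at least $\rho$** if $\rho_x\ge\rho$ for every vertex $x$. For interpolation on an unweighted graph, $\rho_x$ is the fraction of labeled neighbors of $x$.

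### 2.2. A First Order System

Let $h_i=\Delta^if$ and $F_i=Ph_i=h_i-h_{i+1}$. For $0\le i<p$, telescoping gives

$$h_i=f-\sum_{l<i}F_l=\Delta^pf+\sum_{i\le l<p}F_l.$$

Let $B_+$ be the $p\times p$ matrix with ones on and above the diagonal, and $B_-$ the one with ones strictly below it, all other entries being zero. Indices run from $0$ to $p-1$. Put

$$B(t)=(1-t)B_+-tB_-,\qquad H(t)=(1-t)B_++tB_-.$$

Average the two expressions for $h_i$ with weights $\theta$ and $1-\theta$. With $\mathbf 1\in\mathbb R^p$ the vector of ones, (2) gives

$$h(x)=\sigma(x)\mathbf 1+B(\theta_x)F(x),\qquad F=Ph.\tag{3}$$

So $h$ propagates along the random walk, and labels reverse its sign. When the signs do not cancel, its growth is governed by $H(\rho)$.

For $0<\rho<1$ put $r=(\rho/(1-\rho))^{1/p}$ and $v=(1,r,\ldots,r^{p-1})$. Since $\rho=(1-\rho)r^p$,

$$H(\rho)v=A(\rho)v,\qquad A(\rho)=(1-\rho)\sum_{j<p}r^j=\sum_{j=0}^{p-1}\rho^{j/p}(1-\rho)^{1-j/p}.$$

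Define $\varphi\in[1,2)$ and the **critical density** $\rho_p$ by

$$\varphi^{-1}+\cdots+\varphi^{-(p-1)}=1,\qquad \rho_p=\varphi/2.$$

Then $\sum_{j<p}\varphi^j=2\varphi^{p-1}$ and $\varphi^{p-1}(2-\varphi)=1$. Hence $r=\varphi$ and $A=1$ at $\rho=\rho_p$.

The function $A$ is strictly concave and $A(0)=1$. So $A>1$ on $(0,\rho_p)$, $A<1$ on $(\rho_p,1)$, and

$$c|\rho-\rho_p|\le|A(\rho)-1|\le C|\rho-\rho_p|\quad\text{on } I_p=\left[\tfrac{\rho_p}2,\tfrac{1+\rho_p}2\right].\tag{4}$$

If $\rho\ge\rho_p$, then $r\ge\varphi$ and $(B_-v)_i/v_i=r^{-1}+\cdots+r^{-i}\le1\le(B_+v)_i/v_i$. For such $\rho$,

$$\text{every coordinate of }H(t)v\text{ is nonincreasing in }t.\tag{5}$$

## 3. THEORETICAL ANALYSIS

Let $K_p(n,\rho)$ be the supremum of $K$ over connected regular weighted graphs with at most $n$ vertices, and over all $T$ and $\gamma\ge0$ of density at least $\rho$.

**Theorem 1 (Critical Label Density).** *For every integer $p\ge2$ the following hold.*

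*(i) If $\rho_p<\rho<1$, then*
$$\frac c{\rho-\rho_p}\le\sup_nK_p(n,\rho)\le\frac C{\rho-\rho_p}.$$

*(ii) For all large $n$,*
$$c\,\frac{\log n}{\log\log n}\le K_p(n,\rho_p)\le C\,\frac{\log n}{\log\log n}.$$

*(iii) If $0<\varepsilon<\rho_p$ and $n\ge n_0(p,\varepsilon)$, then*
$$n^{c\varepsilon/\log(2/\varepsilon)}\le K_p(n,\rho_p-\varepsilon)\le n^{C\varepsilon/\log(2/\varepsilon)}.$$

*The lower bounds hold for interpolation on unweighted graphs. In (iii) their degree does not depend on $n$.*

The upper bounds come from the following estimates.

**Proposition 2.** *Suppose that the labels have density at least $\rho>0$.*

*(a) $K\le C(p,\rho)\sqrt n$.*

*(b) If $\rho>\rho_p$, then $K\le C/(\rho-\rho_p)$.*

*(c) There is $\varepsilon_0(p)>0$ such that, if $0<\varepsilon\le\varepsilon_0$ and $\rho\ge\rho_p-\varepsilon$, then $K\le C\varepsilon^{-1}n^{C\varepsilon/\log(1/\varepsilon)}$.*

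Part (b) gives the upper bound in (i). Part (c) with $\varepsilon=\log\log n/\log n$ gives the one in (ii). For (iii), use (c) when $\varepsilon\le\varepsilon_0$ and (a) otherwise.

The lower bounds need two definitions. Suppose that $G$ is unweighted and that the ball of radius $R$ about a vertex $o$ induces a tree, which we root at $o$. Fix $\rho$ and $\eta$. Every vertex of depth $R$ is called **full**. A vertex of smaller depth is full if it has at least $(1-\rho-\eta)d$ full unlabeled children and at least $(\rho-\eta)d$ full labeled children.

A number $\mathcal E\ge1$ is an **extension constant** if for every function $q$ on $V\setminus T$ there is a function $\psi$ on $V$ with $\Delta^p\psi=q$ outside $T$ and $\|\psi\|_\infty\le\mathcal E\|q\|_\infty$.

**Proposition 3.** *Let $\rho$ lie in a compact interval $I\subset(0,1)$. There are $\eta_0,c,C>0$, depending only on $p$ and $I$, with the following property. Let $G$ be unweighted, $0<\eta\le\eta_0$, $d\ge1/\eta$ and $\kappa\le\eta$. If some ball of radius $R\ge p$ induces a tree with a full root, and $\mathcal E$ is an extension constant, then*
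$$K\ge\frac c{\mathcal E}\sum_{j=0}^{R-2}\big(A(\rho)-C\eta\big)^j-C.$$

The labeled set need not be specially arranged.

**Corollary 4.** *Let $G$ be connected, unweighted and $d$-regular, and let $\lambda$ be the smallest nontrivial eigenvalue of $\Delta$. Put each vertex in $T$ independently with probability $\rho\in(0,1)$. With constants depending on $p$ and $\rho$:*

*(a) If $\rho>\rho_p$ and $d\ge C\log n$, then with probability at least $1-1/n$ we have $K\le C$ for all $\kappa\le c$.*

*(b) If $\rho<\rho_p$, $d\ge C$, and some ball of radius $R\ge p$ induces a tree, then with probability at least $1-e^{-cd}$, for all $\kappa\le c$,*
$$K\ge c\Big(\frac{\lambda}{\log n}\Big)^p\Big(\frac{1+A(\rho)}2\Big)^R-C.$$

We prove the two propositions here. The lower bounds of Theorem 1 and the corollary are derived in Section 4.

### 3.1. Proof of Proposition 2(a) and (b)

We first control the multiplier $\mu$. In this step constants may depend on $\rho$. They depend only on $p$ when $\rho\ge1/4$.

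Let $\|y\|_\infty\le1$, $e=f-\tilde y$, $\omega=1-\theta$ and $\Omega=\sum\omega_x$. If $\Omega=0$, then $f=\sigma=\tilde y$, so assume $\Omega>0$. We have $\sum e_x=0$, and (2) reads

$$\theta e+\omega(\Delta^pe+\Delta^p\tilde y-\mu)=0.\tag{6}$$

Thus $e=0$ wherever $\omega=0$, and we omit these vertices when dividing by $\omega$. Put $X=\sum e^2/\omega=\|e\|_2^2+\sum\theta e^2/\omega$. Multiplying (6) by $e/\omega$ and summing gives

$$\sum\frac{\theta e^2}\omega+\langle e,\Delta^pe\rangle=-\langle e,\Delta^p\tilde y\rangle\le2^{p+1}\|e\|_1\le2^{p+1}\sqrt{\Omega X}.$$

The density assumption gives

$$\rho\|e\|_2^2\le\sum_{x,x'}P_{xx'}\theta_{x'}e_x^2\le2\sum\theta e^2+4\langle e,\Delta e\rangle.$$

Since $4t\le\rho/2+Ct^p$ for $t\ge0$, it follows that $\|e\|_2^2\le C(\sum\theta e^2+\langle e,\Delta^pe\rangle)$. Hence $X\le C\sqrt{\Omega X}$, so $X\le C\Omega$ and $\|e\|_1\le C\Omega$. This proves (a), because $\|e\|_\infty^2\le X$. Summing (6) over $V$ gives $|\mu|\Omega\le C\|e\|_1+C\Omega$, and therefore

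$$\|\sigma\|_\infty\le C.\tag{7}$$

For (b) we may decrease $\rho$ so that $\rho\in I_p$. Take the vector $v$ belonging to $\rho$, and let $Z=\max_{x,i}|F_i(x)|/v_i$. By (3) and (5),

$$|F_i(x)|\le\|\sigma\|_\infty+Z\,(H(\rho_x)v)_i\le C+ZA(\rho)v_i.$$

So $Z\le C/(1-A(\rho))$. Coordinate $0$ of (3) gives $\|f\|_\infty\le C(1+Z)$, and (4) finishes the proof. ∎

### 3.2. Proof of Proposition 2(c)

We follow a walk along which the solution stays large. After a sign reversal, the step back to the previous vertex contributes with the wrong sign. Such steps must therefore have little weight, which forces the graph to branch rapidly.

**The walk.** Throughout, $\varepsilon_0\le1/4$ is small in terms of $p$. By (7) we may rescale so that $\|\sigma\|_\infty\le1$. Let $v_i=\varphi^i$ and $\alpha=\varphi^{1-p}$. A *state* is a triple $\xi=(x,i,s)$ consisting of a vertex, an index and a sign. Its value is $z(\xi)=sF_i(x)/v_i$. As before, it suffices to bound $Z=\max z$.

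Define a nonnegative matrix $Q$ on states by

$$Q\big((x,i,s),(x',l,s)\big)=P_{xx'}(1-\theta_{x'})\,v_l/v_i\qquad(l\ge i),$$
$$Q\big((x,i,s),(x',l,-s)\big)=P_{xx'}\theta_{x'}\,v_l/v_i\qquad(l<i),$$

with all other entries zero. By (3), $|z-Qz|\le1$. The row sums of $Q$ are $(H(\rho_x)v)_i/v_i$, which is at most $1+p\varepsilon/\alpha$ by (5). So $\bar Q=Q/(1-\varepsilon)$ has row sums at most $e^{C_1\varepsilon}\le2$, for a constant $C_1$.

Call $\xi$ *high* if $z(\xi)\ge1/\varepsilon$. Write $z_\pm$ for the positive and negative parts of $z$. At a high state put $\beta=Qz_-/z$. Then

$$Qz_+\ge(1-\varepsilon+\beta)z\ge(1-\varepsilon)(1+\beta)z.$$

Start a Markov chain at a state $\xi_0$ of value $Z$. From a high state $\xi$, move to $\xi'$ with probability $Q(\xi,\xi')z_+(\xi')/(Qz_+)(\xi)$. Stop at the first state that is not high. Write $\xi_j=(x_j,i_j,s_j)$, $z_j=z(\xi_j)$ and $\beta_j=\beta(\xi_j)$. Every possible path satisfies

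$$\Pr(\xi_0,\ldots,\xi_m)\le\frac{z_m}Z\prod_{j<m}\frac{\bar Q(\xi_j,\xi_{j+1})}{1+\beta_j}.\tag{8}$$

Let $J=\lfloor\log(\varepsilon Z/2)/(C_1\varepsilon)\rfloor$. If $Z=0$ or $J<1/\varepsilon$, then $Z\le C/\varepsilon$ and we are done. So assume $J\ge1/\varepsilon$.

Among the paths that stop by time $J$, none extends another. Their total $\bar Q$-weight is therefore at most $e^{C_1\varepsilon J}$. By (8), their probability is at most $e^{C_1\varepsilon J}/(\varepsilon Z)\le1/2$. So the event $\mathcal H$ that $\xi_0,\ldots,\xi_J$ are all high has probability at least $1/2$.

**Four estimates.** Call $j\in\{2,\ldots,J-1\}$ *special* if $i_{j-1}=p-1$ and $i_j=0$. Let $N$ be the number of special times, and let $\mathbb E'$ denote the integral over $\mathcal H$. We claim that

$$\mathbb E'\prod_{j<J}(1+\beta_j)\le e^{C_1\varepsilon J},\tag{9}$$

$$\mathbb E'\prod_{j=1}^J\max\Big(1,\frac{z_{j-1}}{z_j}\Big)\le3^J,\tag{10}$$

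$$\mathbb E'\,2^{-N}\le Ce^{-cJ},\tag{11}$$

$$\mathbb E'\prod_{j\text{ special}}\frac{z_{j-1}}{\beta_jz_j}\le n\,(2p/\alpha)^J.\tag{12}$$

Estimate (9) follows from (8). For (10), note that the conditional expectation of $z_{j-1}/z_j$ given the past is at most a row sum of $\bar Q$, hence at most $2$.

For (11), obtain $Q_*$ from $Q$ by halving the entries that lead from index $p-1$ to index $0$. A row of $Q_*$ of index $p-1$ has sum $1-\alpha\rho_x/2\le1-\alpha/8$. A row of smaller index has sum at most $1-\alpha+(1-\rho_x)p/\alpha$. Either this is at most $1-\alpha/2$, or $1-\rho_x\ge\alpha^2/(2p)$. In the second case the row gives weight at least $\alpha^2/(2p)$ to states of index $p-1$. In every case, the row sums of $Q_*^2$ are at most $(1+p\varepsilon/\alpha)^2-c$. For small $\varepsilon_0$, those of $(1-\varepsilon)^{-2}Q_*^2$ are at most $1-c/2$. A path uses at most $N+2$ halved entries, so (8) gives (11).

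For (12), the step into index $p-1$ at time $j-1$ always carries the factor $1-\theta_{x_{j-1}}$. So a path in $\mathcal H$ has probability at most

$$(2/\alpha)^J\prod_{j=1}^JP_{x_{j-1}x_j}\prod_{j\text{ special}}(1-\theta_{x_{j-1}}).$$

Fix one of the at most $p^J$ index sequences. It determines the signs and the special times. At a special time $s_{j-1}=-s_j$. The symmetry of $P$ and the identity $z_+(x,p-1,-s)=z_-(x,p-1,s)$ give

$$\sum_xP_{xx_j}(1-\theta_x)\,z_+(x,p-1,-s_j)\le(Qz_-)(\xi_j)=\beta_jz_j.\tag{13}$$

In particular, $\beta_j>0$ at the special times of any possible path. Now let $x_0$ vary as well, and sum over $x_0,x_1,\ldots,x_{J-1}$ in this order. The sum over $x_{j-1}$ contributes a factor of at most $1$. This follows from (13) if $j$ is special, and from $\sum_xP_{xx_j}=1$ otherwise. The last sum, over $x_J$, contributes $n$. This proves (12).

**Conclusion.** By Markov's inequality and $\Pr(\mathcal H)\ge1/2$, there is a path in $\mathcal H$ on which each of the four integrands is at most ten times its bound. Fix this path. Since $J\ge1/\varepsilon_0$, (11) gives $N\ge cJ$. Since $z_J\le z_0$, (10) gives

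$$\prod_{j\text{ special}}\frac{z_j}{z_{j-1}}\le\prod_{j=1}^J\max\Big(1,\frac{z_j}{z_{j-1}}\Big)\le\prod_{j=1}^J\max\Big(1,\frac{z_{j-1}}{z_j}\Big)\le10\cdot3^J.$$

Together with (12), this yields $\prod_{j\text{ special}}\beta_j^{-1}\le nC^J$.

On the other hand, Bernoulli's inequality gives $\beta\le\varepsilon(1+\beta)^{1/\varepsilon}$. By (9) and $J\ge1/\varepsilon$, we get $\prod_{j\text{ special}}\beta_j\le\varepsilon^NC^J$. Therefore

$$cJ\log(1/\varepsilon)\le\log n+CJ.$$

For small $\varepsilon_0$ this implies $J\le C\log n/\log(1/\varepsilon)$. Finally, $Z\le2\varepsilon^{-1}e^{C_1\varepsilon(J+1)}$ by the definition of $J$. ∎

### 3.3. Proof of Proposition 3

On a tree, the signs in different branches can be chosen so that they do not cancel. Constants now depend on $p$ and $I$, and $\eta_0$ is small in terms of them. In particular $d\ge16p^2$. We use the maximum norm $|\cdot|$ on $\mathbb R^p$ and its operator norm, so that $\|B(t)\|\le p$. The *height* of a vertex in the ball is $R$ minus its depth.

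**Step 1: solving (3) on the ball.** Let $\sigma$ be any function on the ball with $|\sigma|\le1$. At height $0$ set $\Gamma_x=0$, $Y_x=I$, $b(x)=0$ and $a(x)=\sigma(x)\mathbf 1$. At positive height, with sums over the children $u$ of $x$, set

$$Y_x=\Big(I-\frac1dB(\theta_x)\sum_u\Gamma_u\Big)^{-1},\qquad\Gamma_x=\frac1dY_xB(\theta_x),$$
$$b(x)=\frac1d\sum_ua(u),\qquad a(x)=Y_x\big(\sigma(x)\mathbf 1+B(\theta_x)b(x)\big).$$

Induction on the height $j$ shows that the inverses exist and that

$$\|\Gamma_x\|\le2p/d,\qquad\|Y_x-I\|\le4p^2/d,\qquad|a(x)|\le(4p)^j.$$

The matrices do not depend on $\sigma$. The vector $b(x)$ depends linearly on the values of $\sigma$ strictly below $x$.

Define $h(o)=a(o)$ and $h(x)=a(x)+\Gamma_xh(x^-)$, where $x^-$ is the parent of $x$. Put $h=0$ outside the ball. Substitution shows that (3) holds at every vertex of positive height. At height $j$,

$$|h(x)|\le\sum_{m\ge0}(2p/d)^m(4p)^{j+m}\le2(4p)^j.\tag{14}$$

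Let $g=h_0$. Subtracting consecutive coordinates of (3) gives $h_{i+1}=\Delta h_i$ at positive height, for $i<p-1$. Hence $h_i=\Delta^ig$ at height at least $i$. At height at least $p$, (3) then gives

$$g=\sigma+(1-\theta)\sum_lF_l,\qquad\Delta^pg=h_{p-1}-F_{p-1}=\sigma-\theta\sum_lF_l,$$

so $\mathcal Lg=\sigma$ there. At any other vertex of $G$, the only nonzero values of $g$ that enter $\mathcal Lg$ lie at height less than $2p$. By (14),

$$\|\mathcal Lg\|_\infty\le C.\tag{15}$$

**Step 2: making the solution grow.** Write $A=A(\rho)$ and rescale its eigenvector $v$ so that $\max v_i=1$. Put

$$\Lambda=2/\min_i v_i,\qquad\operatorname{lo}(w)=\min_i w_i/v_i,\qquad\operatorname{hi}(w)=\max_i w_i/v_i.$$

Let $m_0=0$ and $m_{j+1}=(A-C_0\eta)m_j+\frac12$, with $C_0$ chosen below. We claim that for each full vertex $x$ of height $j$, the values of $\sigma$ strictly below $x$ can be chosen in $[-1,1]$ so that, coordinatewise,

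$$m_jv\le b(x)\le\Lambda m_jv.\tag{16}$$

This is trivial for $j=0$. Let $x$ be full and of height $j+1$. Select $\lceil(1-\rho-\eta)d\rceil$ full unlabeled children and $\lceil(\rho-\eta)d\rceil$ full labeled children, and set $\sigma=1$ at each of them. Below a selected unlabeled child, use the values given by the induction. Below a selected labeled child, use their negatives. Set $\sigma=0$ at and below all other children.

We have $\|Y_u-I\|\le C\eta$, and $1-\theta\le\eta$ on $T$. Therefore

$$b(x)=\mathbf 1+w+\delta,\qquad w=(1-\rho)B_+b'+\rho B_-b'',\qquad|\delta_i|\le C_0\eta(1+m_j)v_i,$$

where $b'$ and $b''$ are averages of vectors between $m_jv$ and $\Lambda m_jv$. This fixes $C_0$ in terms of $p$ and $I$.

Since $H(\rho)v=Av$, each $w_i/(Av_i)$ is a convex combination of numbers in $[m_j,\Lambda m_j]$. The last column of $B_+$ consists of ones. So the same number $t=b'_{p-1}/v_{p-1}$ occurs in every one of these combinations, with weight at least $\nu=(1-\rho)v_{p-1}/A\ge c$. Consequently

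$$\operatorname{lo}(w)\ge A\big(\nu t+(1-\nu)m_j\big),\qquad\operatorname{hi}(w)\le A\big(\nu t+(1-\nu)\Lambda m_j\big).$$

Since $\Lambda\ge2$, we get $\Lambda\operatorname{lo}(w)-\operatorname{hi}(w)\ge A\nu m_j$. Also $\Lambda\operatorname{lo}(\mathbf 1)-\operatorname{hi}(\mathbf 1)\ge1$. For small $\eta_0$ it follows that

$$\Lambda\operatorname{lo}(b(x))-\operatorname{hi}(b(x))\ge1+A\nu m_j-(\Lambda+1)C_0\eta(1+m_j)\ge0,$$
$$\operatorname{lo}(b(x))\ge1+Am_j-C_0\eta(1+m_j)\ge m_{j+1}>0.$$

Multiplying the chosen values of $\sigma$ by $m_{j+1}/\operatorname{lo}(b(x))\le1$ proves (16).

**Step 3: obtaining an exact output.** Take three full unlabeled children $u_1,u_2,u_3$ of $o$. Let $\sigma^{(l)}$ be given by (16) below $u_l$ and vanish elsewhere. Let $g^{(l)}$ be the resulting function from Step 1. By (15), there is $\psi^{(l)}$ with $\|\psi^{(l)}\|_\infty\le C\mathcal E$ and $\Delta^p\psi^{(l)}=\Delta^pg^{(l)}$ outside $T$. Put

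$$f=\sum_{l=1}^3\tau_l\big(g^{(l)}-\psi^{(l)}\big),\qquad y=(1+\kappa)(\mathcal Lf)|_T.$$

Choose $\tau$ with $\max|\tau_l|=1$ that satisfies the two linear conditions $\sum_Vf=0$ and $\sum_Ty=0$. Then (2) holds with $\mu=0$, so $f$ is the output for the labels $y$. Moreover $\|y\|_\infty\le C\mathcal E$.

Consider Step 1 for $\sigma=\sum\tau_l\sigma^{(l)}$, and pick $l$ with $|\tau_l|=1$. By (16),

$$|a(u_l)|=|Y_{u_l}B_+b(u_l)|\ge m_{R-1}/2.$$

Since $a(u_l)=h(u_l)-\Gamma_{u_l}h(o)$, one of $|h(u_l)|$ and $|h(o)|$ is at least $m_{R-1}/4$. At both vertices $h_i=\Delta^ig$, because $R\ge p$. Hence $\|g\|_\infty\ge2^{-p-1}m_{R-1}$, and $\|f\|_\infty\ge cm_{R-1}-C\mathcal E$. The proposition follows from $\|f\|_\infty\le K\|y\|_\infty$ and $m_{R-1}=\frac12\sum_{j=0}^{R-2}(A-C_0\eta)^j$. ∎

## 4. EXAMPLES

To apply Proposition 3 we need extension constants. Part (a) below uses the resolvent smoothing familiar from Landau–Kolmogorov inequalities.

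**Lemma 5.** *Let $G$ be connected, unweighted and $d$-regular, and let $T$ be nonempty.*

*(a) If every vertex has at least $\rho d$ labeled neighbors, one can take $\mathcal E=C\rho^{-p-1}$.*

*(b) One can always take $\mathcal E=\frac nk\big((2+\log n)/\lambda\big)^p$.*

*Proof.* Let $\|q\|_\infty\le1$.

(a) Solve $\Delta g=q$ outside $T$ with $g=0$ on $T$. The restriction of $P$ to $V\setminus T$ has row sums at most $1-\rho$, so $g$ exists and $\|g\|_\infty\le1/\rho$. Let $t=2^{-p-2}\rho$. The matrix $\Pi=t(tI+\Delta)^{-1}$ is stochastic, and $\Delta\Pi=t(I-\Pi)$. Put $\psi=t^{-p}\Pi^p\Delta g$, so that $\|\psi\|_\infty\le2t^{-p}/\rho$. Then

$$\Delta g-\Delta^p\psi=\big(I-(I-\Pi)^p\big)\Delta g=\sum_{j<p}(I-\Pi)^j\Delta\Pi g.$$

This has sup norm at most $2^{p+1}t/\rho=1/2$. Repeat the construction on the residual and sum the geometric series.

(b) Extend $q$ by a constant on $T$ so that it sums to zero. Its sup norm is then at most $n/k$. On functions of sum zero, $\Delta^{-1}=\int_0^\infty e^{-t\Delta}dt$ has sup norm operator bound

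$$\int_0^\infty\min(1,\sqrt n\,e^{-\lambda t})\,dt\le(2+\log n)/\lambda.$$

Take $\psi=\Delta^{-p}q$. ∎

### 4.1. The Lower Bounds of Theorem 1

Erdős and Sachs [4] showed that for $d,\ell\ge3$ there is a $d$-regular graph of girth at least $\ell$ with at most $4d^\ell$ vertices. Take $\ell=2R+2$ and pass to the bipartite double cover. By König's theorem, its edges have a proper coloring $\chi$ with colors in $\mathbb Z_d$.

Form a new graph on the pairs $(x,j)$, $j\in\mathbb Z_d$, by joining $(x,j)$ to $(x',\chi(xx')-j)$ for every edge $xx'$. Let $G$ be one of its components. As a covering graph, $G$ is $d$-regular and has girth at least $2R+2$. For $d\ge8$ and $R\ge2$ it has at most $d^{4R}$ vertices.

Given $\rho\in I_p$, label the vertices whose second coordinate lies in a fixed set of size $\lceil\rho d\rceil$. Every vertex then has exactly $\lceil\rho d\rceil$ labeled neighbors. So every ball of radius $R$ is a tree whose root is full with $\eta=2/d$. For $\gamma=0$, $d\ge C$ and $R\ge p$, Proposition 3 and Lemma 5(a) give

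$$K\ge c\sum_{j=0}^{R-2}\big(A(\rho)-C/d\big)^j-C.$$

For (i), let $R$ and $d$ tend to infinity and use (4). This gives $\sup_nK_p(n,\rho)\ge c/(\rho-\rho_p)-C$. Taking $T=V$ and $\gamma=0$ shows that the supremum is also at least $1$. That absorbs the term $-C$ and covers $\rho>(1+\rho_p)/2$.

For (ii), take $R=d$, with $d$ the largest integer such that $d^{4d}\le n$. Since $A(\rho_p)=1$, we obtain $K\ge cd\ge c\log n/\log\log n$ for large $n$.

For (iii), suppose first that $\varepsilon\le\rho_p/2$. Take $d=\lceil C/\varepsilon\rceil$ with $C$ large, and $R=\lfloor\log n/(4\log d)\rfloor$. By (4), $K\ge c(1+c\varepsilon)^{R-2}-C$, which gives the bound for large $n$. Larger $\varepsilon$ follow because $K_p(n,\rho)$ is nonincreasing in $\rho$. This completes the proof of Theorem 1. ∎

### 4.2. Randomly Placed Labels

*Proof of Corollary 4.* (a) By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ every vertex has at least $d(\rho+\rho_p)/2$ labeled neighbors. For small $\kappa$ the density is then at least $(\rho+3\rho_p)/4$, and Proposition 2(b) applies.

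(b) Fix $\eta\le\eta_0$ so small that $A(\rho)-C\eta\ge(1+A(\rho))/2$. Whether a vertex is full depends only on the vertices strictly below it. Suppose that each vertex of height $j$ fails to be full with probability at most $\eta/2$, as is true for $j=0$. The children of a vertex of height $j+1$ behave independently. Each is full and unlabeled with probability at least $1-\rho-\eta/2$, and full and labeled with probability at least $\rho-\eta/2$.

There are at least $d-1$ children. By Hoeffding's inequality, for large $d$ the parent fails with probability at most $2e^{-cd}\le\eta/2$. By induction, the root is full with probability at least $1-2e^{-cd}$. Also $k\ge\rho n/2$ with probability at least $1-e^{-cn}$, and $n>d$. Apply Proposition 3 and Lemma 5(b). ∎

As an illustration, take the Ramanujan graphs of [10]. For primes $d-1$ and $q$ congruent to $1$ modulo $4$, with $q>(d-1)^8$, they are connected and $d$-regular, and $n$ has order $q^3$. Their girth is at least $\frac23\log_{d-1}n$, and $\lambda\ge1-2\sqrt{d-1}/d$.

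Fix $\rho<\rho_p$, a large $d$ and a small $\kappa>0$. With probability at least $1-e^{-cd}$, the quantity $\gamma\lambda_1=\kappa\lambda^p/k$ has order $1/n$, while $K\ge n^{c'}$ for large $n$ and some $c'=c'(p,\rho,d)>0$. So no bound that grows more slowly than every power of $1/(\gamma\lambda_1)$ can replace (1) here.

If instead $d$ has order $\log^2n$, both parts of the corollary apply to the same sequence of graphs. For small $\kappa$ and with probability tending to one, $K$ is bounded when $\rho>\rho_p$ and exceeds $\exp(c\log n/\log\log n)$ when $\rho<\rho_p$.

## 5. CONCLUSIONS

On regular graphs, a local label density $\rho$ guarantees predictions bounded independently of the graph exactly when $\rho>\rho_p$. In that range $\kappa<1$ and $k\ge n/2$, so the right side of (1) is at least $c\sqrt n$, and Theorem 1 replaces it by a constant. At or below the threshold no such constant exists. In particular, for $L^2$ it is not enough to label half of every neighborhood.

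The lower bounds use graphs that are locally trees, and label values that depend on the labeled set. They do not settle what happens on neighborhood graphs of a fixed manifold. The exact exponent below the threshold also remains open, since we have determined it only up to a factor depending on $p$.
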